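# When Everyone Runs RedQueen: A 2/π Law for Networks of Smart Broadcasters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who runs RedQueen posts in reaction to the stories that push her down her followers' feeds. If her competitors run it too, each of her posts provokes theirs. Does such a network settle down, or does it swing between silence and bursts? We prove that it settles down, whatever its size and topology, provided each broadcaster has many competitors and all face comparable total competition. Up to a small error, the posting rates converge exponentially fast to the positive solution of $\beta_i^2=\frac2\pi\sum_jW_{ij}\beta_j$, where $W$ measures audience overlap. The proof rests on a new inequality: in mean square, RedQueen never amplifies the deviation of a feed from a steady rate. We also show that $2/\pi$ is extremal. For a given volume, no fixed feed draws more posts from RedQueen in the long run than a steady one.

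## 1 Introduction

Broadcasters in a social network compete for the top of their followers' feeds, and a posting algorithm that works for one of them is likely to be adopted by the others. What does the network look like once they have all adopted it?

Following Karimi et al. [3], Zarezade et al. [1, 2] studied when a single broadcaster should post. Their algorithm, RedQueen, posts with an intensity equal to a weighted sum of her current positions. They treat the rest of the feed as given and leave the case of several adopters to future work.

With several adopters there is a feedback loop. It cannot be weakened by making everyone more reluctant to post, because scaling all intensities by a common factor only changes the unit of time. Arguments that need weak interactions therefore do not apply.

In this paper, we determine how such a network behaves (Theorem 7). Each intensity becomes approximately half-normal, the means solve an explicit fixed point equation, and the rate at which a broadcaster is pushed down becomes approximately constant. Our error bounds hold at all times and do not depend on the number of broadcasters. The analysis has two new ingredients:

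I. We prove two inequalities for one broadcaster facing an arbitrary feed. The first bounds her number of posts (Theorem 4), and the second bounds the fluctuations of her mean intensity (Theorem 5). Both have optimal leading constants.

II. Silence is an equilibrium of the mean-field equations, and parts of a large network might linger near it. We exclude this using the order of the feeds: of two competing broadcasters, one is always below the other.

**Further related work.** A network of RedQueen users is a linear Galves–Löcherbach network of spiking neurons [4, 5, 7], with no leak and with reset to zero. The closest result is due to Fournier and Löcherbach [6], who treat identical all-to-all weights and general firing functions. They prove a mean-field limit on bounded time intervals. Without leak, they also show that the limit equation converges to equilibrium from a class of smooth initial densities. Their argument uses the fact that a single population's input equals its own output, which fails on a general network. We borrow a coupling computation from them.

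For the all-to-all limit equation, local stability is studied in [8, 9] and global stability under weak interactions in [10]. Other drifts and firing functions can produce oscillations [11]. For heterogeneous weights, Baccelli and Taillefumier [7] derive self-consistency equations for the rates under an independence hypothesis, and [12, 13] derive limit equations for related models. Agathe-Nerine [14] proves long-term stability for subcritical Hawkes processes on random graphs. We know of no earlier global convergence theorem for this model that is uniform over networks. Summing input–output inequalities over the components of a system is a classical idea from dissipativity theory [15].

## 2 Preliminaries

We collect here the Gaussian calculus used in the proofs.

**The half-normal law.** Let $b=\sqrt{2/\pi}$, and let $\xi$ have density $be^{-\xi^2/2}$ on $[0,\infty)$. We write $\langle F\rangle$ for the mean of $F(\xi)$, so $\langle\xi\rangle=b$. If $F$ is locally Lipschitz and $F,F'$ grow at most polynomially, integration by parts gives
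$$\langle \xi F\rangle=\langle F'\rangle+bF(0).\tag{1}$$

**The Mills ratio and its derivatives.** For $r\ge0$ and $k\ge0$, define
$$R_k(r)=\int_0^\infty\theta^ke^{-r\theta-\theta^2/2}\,d\theta .$$
Each $R_k$ is positive, decreasing and convex, and is at least a constant times $(1+r)^{-k-1}$. We have
$$R_k'=-R_{k+1},\qquad R_1+rR_0=1,\qquad R_{k+1}+rR_k=kR_{k-1}\quad(k\ge1).\tag{2}$$
Also $R_0(0)=R_2(0)=1/b$, $R_3(0)=2$ and $R_4(0)=3/b$. Inside brackets, $R_k$ means $R_k(\xi)$ unless another argument is shown. The next facts are proven in the Appendix.

**Proposition 1.** *We have*
$$\langle R_1\rangle=\tfrac12,\quad\langle R_3\rangle=\tfrac34,\quad\langle\xi^2R_1\rangle=\langle\xi R_2\rangle=\tfrac14,\quad\langle\xi R_4\rangle=\tfrac12,\quad\langle\xi R_6\rangle=\tfrac{15}8 .$$
*Moreover, every Lipschitz function $h$ with $h(0)=0$ satisfies the Hardy inequality*
$$\langle R_k(h'^2-h^2)\rangle\ge\langle R_{k+1}h^2/\xi\rangle.\tag{3}$$

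## 3 Problem Formulation

We first write down the joint dynamics of the broadcasters, then compute what steady feeds would imply, and finally state the problem.

**Dynamics of the network.** There are $n$ broadcasters. Broadcaster $i$ has a set of followers $\mathcal N(i)$ and a cost parameter $q_i>0$. Follower $f$ has a constant significance $s_f>0$ and a feed in inverse chronological order. Let $r_{if}(t)$ be the number of stories above the latest post of $i$ in that feed. Under RedQueen [1], the counting process $N_i$ of her posts has intensity
$$u_i(t)=\sum_{f\in\mathcal N(i)}\sqrt{s_f/q_i}\;r_{if}(t).$$
We take this rule as given and use no claim about its optimality. We also allow finitely many *ordinary accounts*, which post as independent homogeneous Poisson processes.

Set $W_{ii}=0$ and, for any other account $j$,
$$W_{ij}=q_i^{-1/2}\sum_{f\in\mathcal N(i)\cap\mathcal N(j)}\sqrt{s_f}.$$
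Then $u_i=\sum_jW_{ij}n_{ij}$, where $n_{ij}$ counts the posts of $j$ since the latest post of $i$. Equivalently,
$$du_i(t)=-u_i(t^-)\,dN_i(t)+dM_i(t),\qquad M_i=\sum_jW_{ij}N_j .\tag{4}$$
From now on, sums over $j$ run over the $n$ broadcasters only. The conditional growth rate of $M_i$ is the *feed rate*
$$\gamma_i(t)=a_i+\sum_jW_{ij}u_j(t),$$
where the constant $a_i\ge0$ is the contribution of the ordinary accounts.

Initially, every broadcaster has just posted once, in an arbitrary order. Each post raises $\sum_iu_i$ by a bounded amount. Comparison with a linear birth process with immigration shows that there is no explosion and that all moments are finite.

**The steady-feed prediction.** If $M_i(t)$ were replaced by $\gamma t$, the stationary density of $u_i$ would be proportional to $e^{-u^2/(2\gamma)}$, with mean $b\sqrt\gamma$. The usual mean-field heuristic therefore predicts posting rates $\beta_i$ satisfying
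$$\beta_i^2=\frac2\pi\Big(a_i+\sum_jW_{ij}\beta_j\Big).\tag{5}$$

**The universal adoption problem.** We ask whether the actual network obeys (5). For $K\ge1$ and $0<\varepsilon\le1$, call it a *$(K,\varepsilon)$-network* if, in a suitable unit of time,
$$1\le\sum_jW_{ij}\le K\quad\text{and}\quad a_i\le K\qquad\text{for all } i,$$
and every weight, including those of ordinary accounts, is at most $\varepsilon$. We do not assume that the network is dense, random or connected.

In such a network, the map $\beta\mapsto b\sqrt{a+W\beta}$ preserves $[b^2,2K]^n$. It is also a $\frac12$-contraction for the metric $\max_i|\log(\beta_i/\beta_i')|$ on positive vectors. Hence (5) has a unique positive solution, and $b^2\le\beta_i\le2K$. We put $\kappa_i=\beta_i/b$.

## 4 Stability Analysis

In this section, we first study one broadcaster facing an arbitrary fixed feed. We then sum the resulting inequalities over the network.

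**Counting the posts of one broadcaster.** Let
$$du(t)=-u(t^-)\,dN(t)+dM(t),\tag{6}$$
where $N$ has intensity $u$, the value $u(0)\ge0$ is deterministic, and $M$ is deterministic, nondecreasing and right-continuous with $M(0)=0$. We describe the law of $u(t)$ by comparing its quantiles with those of $\xi$.

**Definition 2.** Let $x=x_t$ be a nondecreasing function such that $x(\xi)$ has the law of $u(t)$. Put
$$Z(\xi)=e^{\xi^2/2}\int_\xi^\infty x(v)e^{-v^2/2}\,dv,\qquad z=Z(0)=\frac{\mathbb E u(t)}b,\qquad h=Z-z .$$

Since $0\le x\le u(0)+M(t)$ and $\xi R_0(\xi)\le 1$, the function $Z$ is bounded and Lipschitz, with
$$x=\xi Z-Z'=z\xi+\xi h-h'.\tag{7}$$
Thus $z$ measures the scale of the law and $h$ its departure from the half-normal shape. In these coordinates, weighted averages of the quantiles have simple dynamics (proven in the Appendix).

**Lemma 3.** *For $k\in\{1,3\}$,*
$$\langle R_kx_T\rangle-\langle R_kx_0\rangle=\langle R_k\rangle M(T)-\int_0^TQ_k\,dt,$$
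*where*
$$Q_1=\langle R_1h'^2\rangle+\tfrac12z^2,\qquad Q_3=\langle R_3(Z'^2-Z^2)\rangle+\tfrac32z^2 .$$

**Theorem 4.** *If $u(0)=0$, then for every $M$ and $T$,*
$$\int_0^T(\mathbb Eu(t))^2\,dt\le\frac2\pi M(T),\qquad\text{and hence}\qquad \mathbb EN(T)\le\sqrt{\frac2\pi\,T\,M(T)} .$$
*The constant $2/\pi$ is optimal in both bounds.*

*Proof.* Lemma 3 with $k=1$ gives $0\le\langle R_1x_T\rangle\le\frac12M(T)-\frac12\int_0^Tz^2dt$, which is the first bound. The second follows by Cauchy–Schwarz.

For optimality, let stories of weight $w$ arrive at times $w,2w,\dots$, so that $M(T)\le T$. The numbers of stories between consecutive posts are i.i.d., and each exceeds $k$ with probability $e^{-w^2k(k+1)/2}$. The long-run posting rate is therefore $\big(w\sum_{k\ge0}e^{-w^2k(k+1)/2}\big)^{-1}$, which tends to $b$ as $w\to0$. ∎

By conditioning, the theorem extends to random feeds independent of the broadcaster's own randomness, with $\mathbb EM(T)$ in place of $M(T)$. It fails for feeds that react to her. A rival who answers each post instantly keeps $u$ constant and turns $2/\pi$ into $1$. The network therefore needs a further argument.

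**Bounding the fluctuations of one broadcaster.** Now let $dM=\lambda(t)\,dt$ with $\lambda\ge0$ continuous. For $k\in\{1,3\}$, define
$$V_k=\big\langle R_{k-1}(x)-R_{k-1}(\xi)+R_k(\xi)(x-\xi)\big\rangle .$$
By strict convexity, $V_k\ge0$, with equality only if $u(t)$ has the law of $\xi$. Also $V_k\le R_{k-1}(0)+R_k(0)\,\mathbb Eu$.

Apply Lemma 3 to $\langle R_kx\rangle$ and Dynkin's formula to $\mathbb ER_{k-1}(u)$, recalling that $R_{k-1}(0)=1/b$. This shows that $V_k$ is absolutely continuous in $t$, and that almost everywhere
$$\dot V_k=\lambda\big(\langle R_k\rangle-\mathbb ER_k(u)\big)-Q_k+z-\mathbb E[uR_{k-1}(u)].\tag{8}$$
The following is our central inequality (proven in the Appendix).

**Theorem 5.** *Let $\chi=0$ if $\lambda\le\frac12$ or $z\le\frac1{12}$, and let $\chi=1$ otherwise. For almost every $t$,*
$$\dot V_3\le\tfrac12(\lambda-1)^2-\tfrac12(z-1)^2-\tfrac1{32}(\lambda-\chi)^2 .$$
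*In particular,*
$$\int_0^T(z-1)^2dt\le\int_0^T(\lambda-1)^2dt+2V_3(0).$$

The feed need not be close to steady. The factor $1$ in front of the last integral cannot be lowered, as the silent state $\lambda=z=0$ shows. To obtain exponential convergence, we add a cruder estimate (proven in the Appendix).

**Lemma 6.** *There are absolute constants $c,C>0$ such that*
$$\dot V_1\le C(\lambda-1)^2-c(V_1+V_3)\quad\text{a.e.},\qquad\langle|x-\xi|\rangle^2\le CV_1\,(1+\mathbb Eu^2).$$

**Convergence for many broadcasters.** We return to the network (4). Let $d_W$ be the Wasserstein-1 distance between laws, and define
$$\mathrm{err}_i(t)=d_W\big(u_i(t),\,\kappa_i\xi\big)+\mathbb E\big|\gamma_i(t)-\kappa_i^2\big| .$$
The first term bounds $|\mathbb Eu_i(t)-\beta_i|$. The second measures bursts and oscillations of the realized feed rate, including oscillations with a random phase.

**Theorem 7.** *For each $K\ge1$ there are $c,C>0$ such that the following hold in every $(K,\varepsilon)$-network and at every time $t\ge0$.*

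*(a) If there are no ordinary accounts, then, with $\omega_i=\sqrt{q_i}\big/\sum_j\sqrt{q_j}$,*
$$\sum_i\omega_i\,\mathrm{err}_i(t)\le C(e^{-ct}+\varepsilon^c).$$

*(b) If $a_i\ge1/K$ for all $i$, then*
$$\max_i\mathrm{err}_i(t)\le C(e^{-ct}+\varepsilon^c).$$

From here on, $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line.

Construct each $N_i$ by thinning its own Poisson random measure, and let $\mathcal F_t$ be the history up to time $t$. Fix $t_0\ge0$. For $t\ge t_0$, define a *smoothed network* by $\tilde u_i(t_0)=u_i(t_0)$ and
$$d\tilde u_i=-\tilde u_i(t^-)\,d\tilde N_i+\tilde\gamma_i\,dt,\qquad\tilde\gamma_i=a_i+\sum_jW_{ij}m_j,\qquad m_j(t)=\mathbb E[\tilde u_j(t)\mid\mathcal F_{t_0}].$$
Here $\tilde N_i$ has intensity $\tilde u_i$ and is thinned from the same Poisson measure as $N_i$. Given $\mathcal F_{t_0}$, the smoothed broadcasters are independent. They stay close to the true ones for a time of order $\log(1/\varepsilon)$ (proven in the Appendix).

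**Lemma 8.** *The smoothed network is well defined, and each $\tilde\gamma_i$ is continuous. For all $i$ and $t\ge t_0$, both $\mathbb Eu_i(t)^2$ and $\mathbb E\tilde u_i(t)^2$ are at most $16K^2$, and*
$$\mathbb E|u_i(t)-\tilde u_i(t)|+\mathbb E|\gamma_i(t)-\tilde\gamma_i(t)|\le C\sqrt\varepsilon\,e^{K(t-t_0)} .$$

Condition on $\mathcal F_{t_0}$. In the time variable $\kappa_i(t-t_0)$, the process $\tilde u_i/\kappa_i$ has the form (6), with
$$\lambda_i=\tilde\gamma_i/\kappa_i^2,\qquad z_i=m_i/\beta_i.$$
Write $x_i$, $\chi_i$ and $V_{k,i}$ for its other quantities. By (5),
$$\lambda_i-1=\sum_jP_{ij}(z_j-1),\qquad P_{ij}=\frac{W_{ij}\beta_j}{\kappa_i^2},\qquad\sum_jP_{ij}=1-\frac{a_i}{\kappa_i^2}.\tag{9}$$

We weight the broadcasters by a row vector $\nu$, chosen as follows.

- In case (a), $\nu$ is the probability vector proportional to $\sqrt{q_i}\,\beta_i^3$. Then $P$ is stochastic, $\nu_iP_{ij}=\nu_jP_{ji}$, and $\omega_i\le C\nu_i$.
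- In case (b), the row sums of $P$ are at most $1-\eta$, where $\eta=1/(2\pi K^3)$. Fix a broadcaster $i_0$ and let $\nu$ be row $i_0$ of $\sum_{l\ge0}P^l$. Then $\nu_{i_0}\ge1$.

In both cases $\nu P\le\nu$ and $\sum_i\nu_i\le C$. With these weights, the total decrease supplied by Theorem 5 is
$$\Delta=\sum_i\nu_i\Big[\tfrac12(z_i-1)^2-\tfrac12(\lambda_i-1)^2+\tfrac1{32}(\lambda_i-\chi_i)^2\Big].$$
The next lemma is where the order of the feeds rules out silence (proven in the Appendix).

**Lemma 9.** *In both cases, $\sum_i\nu_i(\lambda_i-1)^2\le C\Delta$ for all $t\ge t_0$.*

*Proof of Theorem 7.* For $\delta>0$, let $\mathcal V=\sum_i\nu_i\kappa_i^{-1}(V_{3,i}+\delta V_{1,i})$. The factor $\kappa_i^{-1}$ undoes the change of time variable, so Theorem 5 and Lemma 6 give
$$\dot{\mathcal V}\le-\Delta+C\delta\sum_i\nu_i(\lambda_i-1)^2-c\delta\sum_i\nu_i(V_{1,i}+V_{3,i}).$$
By Lemma 9, we can fix $\delta=\delta(K)$ so that the first two terms have a nonpositive sum. Then $\dot{\mathcal V}\le-c\mathcal V$. The moment bound of Lemma 8 gives $\mathbb E\mathcal V(t_0)\le C$, and so $\mathbb E\mathcal V(t)\le Ce^{-c(t-t_0)}$.

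The second part of Lemma 6, Cauchy–Schwarz and the moment bound now yield
$$\sum_i\nu_i\,\mathbb E\langle|x_i-\xi|\rangle\le Ce^{-c(t-t_0)} .$$
We have $d_W(\tilde u_i,\kappa_i\xi)\le\kappa_i\,\mathbb E\langle|x_i-\xi|\rangle$. By (9), we also have $|\tilde\gamma_i-\kappa_i^2|\le C\sum_jP_{ij}\langle|x_j-\xi|\rangle$. Using $\nu P\le\nu$ and Lemma 8, we obtain
$$\sum_i\nu_i\,\mathrm{err}_i(t)\le Ce^{-c(t-t_0)}+C\sqrt\varepsilon\,e^{K(t-t_0)} .$$
Choose $t_0$ so that $t-t_0=\min\{t,\frac1{4K}\log\frac1\varepsilon\}$. Part (a) follows from $\omega_i\le C\nu_i$. Part (b) follows from $\nu_{i_0}\ge1$, since $i_0$ was arbitrary. ∎

## 5 Examples

**One broadcaster against Poisson posting.** Consider one follower who receives $L$ competing stories at arbitrary fixed times in $(0,T]$, and let $r(0)=0$. With $w=\sqrt{s/q}$, we have $M(T)=wL$ and $\mathbb EN(T)=w\,\mathbb E\int_0^Tr\,dt$. Theorem 4 gives
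$$\mathbb EN(T)\cdot\mathbb E\int_0^Tr(t)\,dt\le\frac2\pi\,LT .$$
Under Poisson posting at rate $\mu$, each story stays above the broadcaster for a mean time $1/\mu$. The same product is then $LT$, apart from the truncation at $T$. Up to this end effect, RedQueen's position over time is at most $2/\pi$ times that of constant-rate Poisson posting with the same budget, on every feed.

**One shared feed.** Let $n$ broadcasters with equal parameters share one follower. In the time unit $1/(w(n-1))$, we have $K=1$ and $\varepsilon=1/(n-1)$. By Theorem 7(a), the long-run mean position is
$$\big(2/\pi+O(n^{-c})\big)(n-1),$$
whatever the value of $q$. Equal-rate Poisson posting gives $n-1$, and taking turns gives $(n-1)/2$. Universal adoption thus achieves about 73% of the gain from perfect coordination. Lowering everyone's $q$ produces more posts and no further gain.

**Sparse overlaps.** Place broadcasters with equal parameters on the vertices of a graph, with one shared follower of significance $s$ per edge. On every $d$-regular graph, the long-run posting rate averaged over the broadcasters is $(2/\pi+O(d^{-c}))\,wd$. This includes bipartite graphs, so the two sides cannot sustain alternating bursts. If the two sides instead have large comparable degrees $d_1$ and $d_2$, then (5) gives
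$$\beta_1=\tfrac2\pi\,w\,d_1^{2/3}d_2^{1/3},\qquad\beta_2=\tfrac2\pi\,w\,d_2^{2/3}d_1^{1/3}.$$
Having many competitors is necessary for the constant $2/\pi$. On a single edge, the two broadcasters alternate and each posts at rate $w/2$.

## 6 Conclusions

We showed that universal adoption of RedQueen leads to steady feeds, with posting rates given by (5), on networks of any size and shape in which competition is spread out and comparable across broadcasters. The reason is that a single RedQueen user does not amplify the fluctuations she sees, and chronological feeds do not allow competing users all to be at the top.

Several questions remain open. Our constants depend on $K$, so networks with heavy-tailed audience overlap are not covered uniformly. Without ordinary accounts, our bound controls an average over broadcasters rather than each one. We expect the true error to be of order $\sqrt\varepsilon$, but prove only some positive power. Finally, time-varying significance would drive the network periodically, and it would be interesting to know whether the response is then unique.

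## Appendix

### Proof of Proposition 1

For a function $F(\xi,\theta)$, write
$$[\![F]\!]=b\int_0^\infty\!\!\int_0^\infty F(\xi,\theta)\,e^{-(\xi+\theta)^2/2}\,d\theta\,d\xi ,$$
so that $[\![\theta^kg(\xi)]\!]=\langle R_kg\rangle$. Integrating first along the segments on which $\xi+\theta$ is constant gives a beta integral:
$$\langle\xi^jR_k\rangle=\frac{j!\,k!}{(j+k+1)!}\,\langle\xi^{j+k+1}\rangle .$$
The listed values follow, since the moments of $\xi$ of orders $2,4,6,8$ are $1,3,15,105$.

Next, $h'^2-(h^2/\xi)'=(h'-h/\xi)^2\ge0$. Applying (1) to $F=R_kh^2/\xi$, which vanishes at $0$, gives
$$\langle R_kh^2\rangle=\langle R_k(h^2/\xi)'\rangle-\langle R_{k+1}h^2/\xi\rangle\le\langle R_kh'^2\rangle-\langle R_{k+1}h^2/\xi\rangle.\qquad∎$$

### Proof of Lemma 3

Take $l$ independent copies of (6) with the same $M$. Let $U$ be their minimum and $S$ their sum. The minimum grows with $M$ and drops to zero whenever any copy posts. Hence
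$$\mathbb EU(T)-\mathbb EU(0)=M(T)-\int_0^T\mathbb E[US]\,dt .$$

Use the variable $p=b\int_\xi^\infty e^{-v^2/2}dv$, which is uniform on $(0,1)$, and put $X(p)=\int_0^px\,dp'$. The copy with the largest $p$ attains the minimum. Given that value of $p$, the other $l-1$ values are uniform on $(0,p)$. Therefore
$$\mathbb EU=\int_0^1lp^{l-1}x\,dp,\qquad\mathbb E[US]=\int_0^1lp^{l-1}x\Big(x+(l-1)\frac Xp\Big)dp .$$
So, for $g=lp^{l-1}$,
$$\int_0^1g\,(x_T-x_0)\,dp=M(T)\int_0^1g\,dp-\int_0^T\!\!\int_0^1\Big(gx^2+\frac{dg}{dp}\,xX\Big)dp\,dt .$$
By linearity, this holds for all polynomials $g$. Since $x$ is bounded on $[0,T]$ and polynomials are dense in $W^{1,1}(0,1)$, it holds for all absolutely continuous $g$. This includes $g=R_k(\xi(p))$, which is bounded, monotone and smooth on $(0,1]$.

Let primes denote derivatives in $\xi$. Since $X=be^{-\xi^2/2}Z$, the inner integral equals $\langle gx^2-g'xZ\rangle$. Substituting $x=\xi Z-Z'$ and applying (1) to $\xi gZ^2$ turns it into
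$$\langle gZ'^2+gZ^2+g'ZZ'\rangle .$$
Applying (1) to $g'Z^2$ turns this into
$$\Big\langle gZ'^2+\Big(g-\tfrac12(g''-\xi g')\Big)Z^2\Big\rangle-\tfrac b2\,g'(0)\,z^2 .$$
For $g=R_k$, (2) gives $g''-\xi g'=(k+1)R_k$ and $g'(0)=-R_{k+1}(0)$. The cases $k=1$ and $k=3$ are $Q_1$ and $Q_3$. ∎

### Proof of Theorem 5

By (8) and (2),
$$\dot V_3=\tfrac34\lambda+z-Q_3-\mathbb E\varphi(u),\qquad\varphi=2R_1+(\lambda-1)R_3 .\tag{10}$$
We bound the right-hand side for every bounded law of $u\ge0$ and every number $\lambda\ge0$.

*Step 1: the quadratic term.* Put $H(\xi,\theta)=\theta h(\xi)-z\xi$. By Proposition 1,
$$\begin{aligned}Q_3&=\langle R_3(h'^2-h^2)\rangle-2z\langle R_3h\rangle+\tfrac34z^2\\&\ge\langle R_4h^2/\xi\rangle-2z\langle R_3h\rangle+z^2\langle\xi R_2\rangle+\tfrac12z^2\\&=[\![\theta^2H^2/\xi]\!]+\tfrac12z^2 .\end{aligned}$$

*Step 2: a convex minorant of $\varphi$.* Let $\psi=\alpha R_1+\mu R_3$, where
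$$(\alpha,\mu)=\begin{cases}(2,\ \lambda-1)&\text{if }\lambda>\frac12,\\(4\lambda,\ -\lambda)&\text{if }\lambda\le\frac12.\end{cases}$$
In the first case $\psi=\varphi$. In the second, $\varphi(r)-\psi(r)=(1-2\lambda)\,rR_2(r)\ge0$.

In both cases $\alpha\ge0$ and $\alpha+4\mu\ge0$. Since $0\le R_5\le4R_3$ by (2), we get $\psi''=\alpha R_3+\mu R_5\ge0$. Bound $\psi(x)$ below by the tangent at $\xi$, then use (7), (1) and Proposition 1:
$$\begin{aligned}\mathbb E\varphi(u)&\ge\langle\psi-\xi\psi'\rangle+\langle\psi'x\rangle\\&=\langle\psi-\xi\psi'\rangle+\langle z\xi\psi'+\psi''h\rangle\\&=\tfrac34\alpha+\tfrac54\mu+[\![\theta^2(\alpha+\mu\theta^2)H]\!].\end{aligned}$$

*Step 3: completing the square.* Pointwise,
$$H^2/\xi+(\alpha+\mu\theta^2)H\ge-\tfrac14\xi(\alpha+\mu\theta^2)^2.$$
By Proposition 1, $[\![\xi\theta^2(\alpha+\mu\theta^2)^2]\!]=\frac14\alpha^2+\alpha\mu+\frac{15}8\mu^2$. Adding Steps 1 and 2 therefore gives
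$$Q_3+\mathbb E\varphi(u)\ge\tfrac12z^2+\tfrac34\alpha+\tfrac54\mu-\tfrac1{16}\alpha^2-\tfrac14\alpha\mu-\tfrac{15}{32}\mu^2 .$$
For either choice of $(\alpha,\mu)$, the right-hand side equals $\frac12z^2+\frac74\lambda-\frac12\lambda^2+\frac1{32}\mu^2$. Thus (10) is at most
$$\tfrac12(\lambda-1)^2-\tfrac12(z-1)^2-\tfrac1{32}\mu^2 .\tag{11}$$
When $z>\frac1{12}$, we have $\mu^2=(\lambda-\chi)^2$, and this is the claim.

*Step 4: small $z$.* Let $z\le\frac1{12}$. For a fixed law, the right-hand side of (10) is affine in $\lambda$, with slope $\frac34-\mathbb ER_3(u)$. By convexity, $R_3(u)\ge2-3u/b$, so the slope is at most $3z-\frac54\le-1$. Using (11) at $\lambda=0$,
$$\dot V_3\le\tfrac12-\tfrac12(z-1)^2-\lambda=\tfrac12(\lambda-1)^2-\tfrac12(z-1)^2-\tfrac12\lambda^2 .$$
This gives the claim with $\chi=0$. The integrated bound follows from $V_3\ge0$. ∎

### Proof of Lemma 6

Put $y=x-\xi$, $Y=\langle R_1y^2\rangle$ and $D=\langle R_1h'^2\rangle$. Since $uR_0(u)=1-R_1(u)$, equation (8) becomes
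$$\dot V_1=(\lambda-1)\big(\tfrac12-\mathbb ER_1(u)\big)-\tfrac12(z-1)^2-D .$$
The function $R_1$ is Lipschitz and $\langle1/R_1\rangle<\infty$. Hence
$$\big|\tfrac12-\mathbb ER_1(u)\big|\le C\langle|y|\rangle\le C\sqrt Y.$$
By (1) and (3),
$$\langle R_1(\xi h-h')^2\rangle=D+\langle(\xi R_1)'h^2\rangle\le D+\langle R_1h^2\rangle\le2D .$$
As $y=(z-1)\xi+\xi h-h'$, it follows that $Y\le\frac12(z-1)^2+4D$. Therefore
$$\dot V_1\le C|\lambda-1|\sqrt Y-\tfrac14Y\le C(\lambda-1)^2-\tfrac18Y .$$

Taylor's formula gives $V_k=\langle y^2I_k\rangle$, where
$$I_k=\int_0^1(1-\sigma)R_{k+1}(\xi+\sigma y)\,d\sigma .$$
Because $x\ge0$, we have $\xi+\sigma y\ge(1-\sigma)\xi$. Together with $\int_0^\infty rR_{k+1}(r)\,dr=R_{k-1}(0)$, this gives
$$I_k\le\min\{R_{k+1}(0),\,R_{k-1}(0)/\xi^2\}\le CR_1(\xi).$$
So $V_1+V_3\le CY$, which proves the first claim.

Restricting the integral to $\sigma\le1/(2+2|y|)$ gives $I_1\ge R_2(\xi+1)/(4+4|y|)$. By Cauchy–Schwarz,
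$$\langle|y|\rangle^2\le V_1\Big\langle\frac{4+4|y|}{R_2(\xi+1)}\Big\rangle\le CV_1\big(1+\langle x^2\rangle\big),$$
where we used that $1/R_2$ grows polynomially. ∎

### Proof of Lemma 8

*Existence.* Consider two solutions $u,u'$ of (6), thinned from the same Poisson measure, with the same initial value and drifts $g,g'$. Suppose that $d=u-u'\ge0$ at some time. Both reset at rate $u'$, which makes their distance $0$. Only $u$ resets at rate $d$, which makes their distance $u'$. Resets thus contribute
$$-u'd+d(u'-d)=-d^2\le0$$
to the drift of the distance, as observed in [6]. The case $d<0$ is symmetric. Hence $\mathbb E|u(t)-u'(t)|\le\int_{t_0}^t|g-g'|$.

Given $\mathcal F_{t_0}$, Picard iteration therefore produces a unique continuous vector $(m_j)$. Gronwall's inequality gives $\tilde u_i(t)\le(1+\max_ju_j(t_0))e^{K(t-t_0)}$, so all moments are finite.

*Second moments.* Let $v(t)=\max_j(\mathbb Eu_j^2)^{1/2}$. At an index $i$ attaining the maximum,
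$$\frac d{dt}\mathbb Eu_i^2\le\mathbb E[(2u_i+\varepsilon)\gamma_i]-\mathbb Eu_i^3\le K(2v+1)(v+1)-v^3 .$$
This is negative when $v\ge4K$. Since $v(0)\le K$, we have $v\le4K$ at all times. The same argument applies to $\tilde u$ from time $t_0$, because $\mathbb Em_j^2\le\mathbb E\tilde u_j^2$.

*Coupling.* Let $\phi(d)=\sqrt{d^2+\varepsilon}-\sqrt\varepsilon$. Then
$$|d|-\sqrt\varepsilon\le\phi(d)\le|d|,\qquad|\phi'|\le1,\qquad0\le\phi''\le\varepsilon^{-1/2}.$$
We bound the drift of $\phi(u_i-\tilde u_i)$. If $d=u_i-\tilde u_i\ge0$, resets contribute
$$d\,\phi(\tilde u_i)-u_i\,\phi(d)\le d\,\tilde u_i-u_i(d-\sqrt\varepsilon)\le\sqrt\varepsilon\,u_i.$$
If $d<0$, they contribute at most $\sqrt\varepsilon\,\tilde u_i$, by symmetry. The jumps of $M_i$ have size at most $\varepsilon$. By Taylor's formula, these jumps and the drift $\tilde\gamma_i$ together contribute at most $|\gamma_i-\tilde\gamma_i|+\frac12\sqrt\varepsilon\,\gamma_i$. Hence
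$$\frac d{dt}\mathbb E\phi(u_i-\tilde u_i)\le\mathbb E|\gamma_i-\tilde\gamma_i|+C\sqrt\varepsilon .$$

Given $\mathcal F_{t_0}$, the variables $\tilde u_j-m_j$ are independent and centered. Since $\sum_jW_{ij}^2\le K\varepsilon$,
$$\begin{aligned}\mathbb E|\gamma_i-\tilde\gamma_i|&\le\sum_jW_{ij}\,\mathbb E|u_j-\tilde u_j|+\Big(\sum_jW_{ij}^2\,\mathbb E\tilde u_j^2\Big)^{1/2}\\&\le K\max_j\mathbb E\phi(u_j-\tilde u_j)+C\sqrt\varepsilon .\end{aligned}$$
The maximum vanishes at $t_0$, so Gronwall's inequality completes the proof. ∎

### Proof of Lemma 9

*Case (b).* By (9) and Cauchy–Schwarz, $(\lambda_i-1)^2\le(1-\eta)\sum_jP_{ij}(z_j-1)^2$. Summing and using $\nu P\le\nu$ gives
$$\sum_i\nu_i(\lambda_i-1)^2\le(1-\eta)\sum_i\nu_i(z_i-1)^2.$$
Hence $\Delta\ge\frac\eta2\sum_i\nu_i(z_i-1)^2\ge\frac\eta2\sum_i\nu_i(\lambda_i-1)^2$.

*Case (a).* Now $\lambda=Pz$ and $\nu P=\nu$. Therefore
$$\sum_i\nu_i\big[(z_i-1)^2-(\lambda_i-1)^2\big]=\sum_{i,j}\nu_iP_{ij}(z_j-\lambda_i)^2 .$$
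It follows that
$$G:=\sum_{i,j}\nu_iP_{ij}(z_j-\chi_i)^2=\sum_{i,j}\nu_iP_{ij}(z_j-\lambda_i)^2+\sum_i\nu_i(\lambda_i-\chi_i)^2\le32\Delta .$$
We will bound the weight of the set $B=\{i:\chi_i=0\}$ in terms of $G$. For sets of broadcasters, write $\Gamma(A,A')=\sum_{i\in A,\,j\in A'}\nu_iP_{ij}$.

Consider the history formed by the true posts up to $t_0$ and the posts of the $\tilde N_j$ afterwards. In this history, let $\tilde n_{ij}(t)$ count the posts of $j$ since the latest post of $i$. For $i\ne j$, one of the two posted last, so
$$\tilde n_{ij}+\tilde n_{ji}\ge1.$$
Given $\mathcal F_{t_0}$, the process $\tilde N_j$ is independent of $\tilde N_i$ and has mean measure $m_j\,dt$. Hence $\tilde u_i=\sum_jW_{ij}\,\mathbb E[\tilde n_{ij}\mid\mathcal F_{t_0},\tilde N_i]$, and so
$$z_i=\sum_jP_{ij}\,\frac{\beta_i}{b^2\beta_j}\,\mathbb E[\tilde n_{ij}\mid\mathcal F_{t_0}]\ge\frac1{2K}\sum_jP_{ij}\,\mathbb E[\tilde n_{ij}\mid\mathcal F_{t_0}] .$$
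Since $\nu_iP_{ij}$ is symmetric and $P_{ii}=0$, every set $A$ satisfies
$$\sum_{i\in A}\nu_iz_i\ge\frac{\Gamma(A,A)}{4K}.\tag{12}$$

Take $\rho=1/(12K)$ and $A=\{j:z_j\le\rho\}$. Then $A\subseteq B$, and (12) gives $\Gamma(A,A)\le\frac13\nu(A)$. For $i\in B$ and $j\notin A$ we have $(z_j-\chi_i)^2\ge\rho^2$, so $\Gamma(B,A^c)\le G/\rho^2$. Consequently
$$\nu(A)=\Gamma(A,A)+\Gamma(A,A^c)\le\tfrac13\nu(A)+G/\rho^2,$$
which gives $\nu(A)\le\frac32G/\rho^2$. Using $\nu P=\nu$ once more,
$$\nu(B)=\Gamma(B,A)+\Gamma(B,A^c)\le\nu(A)+G/\rho^2\le\tfrac52G/\rho^2 .$$
Finally,
$$\sum_i\nu_i(\lambda_i-1)^2\le2\sum_i\nu_i(\lambda_i-\chi_i)^2+2\nu(B)\le(2+5/\rho^2)\,G\le C\Delta.\qquad∎$$
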